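# The Limits of C-IDS: Asymptotically Exact Minimax Regret under Entropy Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret bound of C-IDS, an information-directed algorithm for contextual POMDPs (CPOMDPs), can be improved. That bound has order $\sqrt{K\log N/\eta}$ for $K$ episodes and $N$ contexts, and it requires each episode to remove a fraction $\eta$ of the entropy of the context. We call a CPOMDP $\eta$-informative if some policy does this at every belief. For finite $\eta$-informative CPOMDPs with $\eta\le1/2$, unit return range and possibly unobserved rewards, we prove that the minimax Bayesian regret is

$$(1+o(1))\,\min\left\{K,\ \frac N\eta,\ \frac{\log(\eta K\log N)}{\log\frac1{1-\eta}}\right\}$$

as $N$ and $\eta K$ grow. C-IDS with temperature $K$ attains this value, including its constant, when $N\ge\log(\eta K)$. For $\eta\le 1/6$ and large $\eta K$ we prove two further results. If the condition is required only at beliefs with no mass above $1/2$, the minimax order is $\min\{K,\eta^{-1}\log(\eta K\log N)\}$. Under either condition, there are two-context examples on which C-IDS loses a factor $\Omega(\log(\eta K))$ under every rule for adapting its temperature.

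## 1. Introduction

In a CPOMDP, a hidden context determines which of several known POMDPs an agent faces. The C-IDS algorithm of Shi, Dorothy and Fu (2026) maximizes, in each episode, the posterior expected return plus a temperature $\tau$ times the information gained about the context $C$. Their regret bound $O(\sqrt{K\log N/\eta})$ rests on the inequality

$$I(C;Y^k\mid\mathcal H_{k-1})\ \ge\ \eta\,H(C\mid\mathcal H_{k-1}),\qquad k\le K,\tag{1}$$

where $Y^k$ is the trajectory of episode $k$ and $\mathcal H_{k-1}$ is the history before it. We call (1) *entropy contraction* and ask what regret it permits.

As an example, let the context be a string of $d=\log_2N$ bits. The agent is paid for guessing the whole string, and every episode shows each bit with probability $\eta$. Inequality (1) holds, and for small $\eta$ the regret stops growing after about $\eta^{-1}\log d$ episodes. This suggests that both square roots in the bound are loose.

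In general, the agent must also decide when to stop paying for information. It can refute the rival contexts one at a time, or it can accumulate evidence against all of them. We show that, in the worst case, nothing asymptotically improves on the better of these two methods.

**Contribution.** Our results concern finite CPOMDPs with unit return range and $\eta\le1/2$.

- If (1) holds along the run of C-IDS, its regret is bounded independently of $K$. For fixed $\tau$ and large $N$ the leading term is $\log\log N/\log\frac1{1-\eta}$, and no algorithm improves on it at long horizons (Lemmas 3.1 and 3.2).
- If some policy contracts entropy at every belief, we determine the minimax regret up to a factor $1+o(1)$ as $N,\eta K\to\infty$ (Theorem 3.6). This is the main result.
- If contraction is available only at balanced beliefs, we determine the minimax order for $\eta\le1/6$ and large $\eta K$ (Theorem 4.3). Every finite CPOMDP with distinguishable contexts meets this condition for some $\eta>0$.
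- In the same range, two-context examples show that adapting the temperature cannot make C-IDS optimal on either class (Theorem 5.1).

The lower bounds use the model of Shi et al., in which histories record observations and actions but need not reveal rewards. They may use nonuniform priors and large action sets.

**Related Work.** Information-directed sampling is due to Russo and Van Roy (2014). Hao and Lattimore (2022) analyze its additive form, which is the C-IDS objective, and obtain $\sqrt K$ regret from a bounded information ratio. Li et al. (2026) prove consistency and regret bounds for such objectives when the information weight is large enough. Kandemir and Çelikok (2026) show that a fixed weight can cause linear regret in tabular MDPs. For finite families of separated MDPs, Chen et al. (2022) and Mutti and Tamar (2024) obtain regret polylogarithmic in $K$. Their bounds are polynomial in $N$, or logarithmic in $N$ under extra structure.

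The closest lower bounds come from active hypothesis testing. Following Chernoff (1959) and Burnashev (1976), Naghshvar and Javidi (2013) bound the cost of testing by a search term plus a confirmation term. Our lower bound has the same two phases. Their search term is $\log N$ divided by a capacity. Under entropy contraction it becomes doubly logarithmic, and confirmation competes with exact elimination. To our knowledge, no minimax rate under this condition was known.

We borrow three further ideas. Naghshvar, Javidi and Wigger (2015) address the weakness of mutual information at concentrated beliefs. Price and Zhou (2023) cap posterior mass at one half in active learning. The one-sided signals in our two-context examples are those studied by Che and Mierendorff (2019).

## 2. Contextual Partially Observable Markov Decision Process

A CPOMDP has at most $N$ contexts, where $N\ge2$. Each context specifies a POMDP on common finite state, action and observation spaces. Episodes have length $T$, and rewards satisfy $|r|\le R_{\max}$. We normalize $2TR_{\max}=1$. For general units, multiply regrets and temperatures by $2TR_{\max}$.

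The context $C$ is drawn once from a known prior. Let $V_c(\pi)$ be the value of policy $\pi$ in context $c$, and put

$$\ell_c(\pi)=\max_{\pi'}V_c(\pi')-V_c(\pi)\in[0,1].$$

A learner chooses $\pi_k$ from the history. Its Bayesian regret is $\mathrm{BR}=\mathbb E\sum_{k=1}^K\ell_C(\pi_k)$.

Logarithms are natural, and $\log_+=\max\{\log,0\}$. Throughout, $0<\eta\le1/2$ and

$$\lambda=\log\tfrac1{1-\eta}\in[\eta,2\eta],\qquad L=\log(\eta K),\qquad\Lambda=\log(\eta K\log N).$$

We also write $f(u)=u\log(1/u)$ and $h(u)=f(u)+f(1-u)$.

### 2.1 Planning with the Information-Directed Objective

Let $P_c$ be the law of the trajectory $Y$ under a policy $\pi$ in context $c$. For a belief $p$, let $P_p$ and $\ell_p(\pi)$ be the $p$-averages of $P_c$ and $\ell_c(\pi)$. The information gain is

$$I_p(\pi)=\sum_y\ \sum_cp(c)P_c(y)\log\frac{P_c(y)}{P_p(y)}.$$

We call the inner sum the *contribution* of $y$. It is nonnegative by the log-sum inequality.

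Every policy is a mixture of finitely many deterministic policies. Since $Y$ records the actions, both $\ell_p$ and $I_p$ are linear in the mixture. Playing optimally for the most likely context gives

$$\min_\pi\ell_p(\pi)\le\operatorname{err}(p):=1-\max_cp(c)\le H(p).\tag{2}$$

With $p_k$ the posterior before episode $k$, C-IDS selects

$$\pi_k\in\arg\min_\pi\ \big[\ell_{p_k}(\pi)-\tau I_{p_k}(\pi)\big].\tag{3}$$

As in the regret analysis of Shi et al., we take this optimization to be exact.

### 2.2 Informative Environments

Shi et al. infer a positive $\eta$ in (1) from finiteness. It is in fact an assumption, because C-IDS can stop collecting information altogether (Section 5). We therefore also state it as a property of the environment.

**Definition 2.1.** A CPOMDP is *$\eta$-informative* if $\max_\pi I_p(\pi)\ge\eta H(p)$ for every belief $p$. It is *weakly $\eta$-informative* if this holds whenever $\max_cp(c)\le1/2$.

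Let $\mathcal R(K,N,\eta)$ be the supremum, over $\eta$-informative CPOMDPs and priors, of the smallest Bayesian regret of any learner. Define $\mathcal R^{\rm w}(K,N,\eta)$ in the same way for the weak condition.

Our examples are *declaration problems*. In each episode the agent either declares a context or runs one of finitely many probes. A probe has a random output whose law depends on the context. A declaration has no output unless we say otherwise. The regret is $0$ for a correct declaration and $1$ for anything else.

Such a problem is a CPOMDP for every $T\ge1$. The first action leads to an absorbing state that records the action and the output, and this state emits only the output. All $T$ rewards equal $R_{\max}$ if the declaration is correct and $-R_{\max}$ otherwise. Distinct contexts have distinct optimal policies with gap $1$, so the policy-separation assumption of Shi et al. holds.

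## 3. Regret Analysis under Entropy Contraction

We give two upper bounds and then one family of instances that matches both.

### 3.1 Bound for C-IDS

**Lemma 3.1.** Run C-IDS with a constant temperature $\tau>0$.

(a) If the CPOMDP is $\eta$-informative, then

$$\mathrm{BR}\le\left\lceil\frac{\log_+(\eta\tau\log N)}\lambda\right\rceil+\frac2\eta\Big(1+\frac K\tau\Big).$$

(b) In any CPOMDP, if the run satisfies (1), then

$$\mathrm{BR}\le\left\lceil\frac{\log_+((1+\eta\tau)\log N)}\lambda\right\rceil+\frac1\eta.$$

*Proof.* See Appendix A.

Part (b) uses the same hypothesis as the original theorem. For fixed $\tau$, its leading term as $N\to\infty$ is optimal.

**Lemma 3.2.** Let $d=\lfloor\log_2N\rfloor\ge2$. There is a CPOMDP with a uniform prior in which every learner satisfies (1) and has

$$\mathrm{BR}\ge(1-d^{-1/2})\min\{K,\ \lambda^{-1}\log(d/\log d)\}.$$

*Proof.* See Appendix A.

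### 3.2 Bound for Context Elimination

At nearly certain beliefs, entropy contraction forces some policy to produce conclusive evidence.

**Lemma 3.3.** In an $\eta$-informative CPOMDP, every context $c$ has a policy $\pi_c$ with the following property: in any context other than $c$, it produces with probability at least $\eta$ a trajectory that is impossible under $c$. Consequently, some learner has $\mathrm{BR}\le(N+\log N)/\eta$ for every prior and every $K$.

*Proof.* See Appendix A.

### 3.3 Lower Bound for All Learners

A hard instance must offer $\eta H(p)$ information at every belief $p$, with no loss in the constant. At the same time, the probes needed at one belief must not provide a shortcut at another.

Fix $\gamma\in(0,1/10]$, and put $\theta=\eta/(1-\gamma)\le5/9$ and $b=\lceil e^{1/\gamma}\rceil$. The function $g(u)=u+f(u)$ increases from $0$ to $1$ on $[0,1]$. Choose $\rho\in(0,1/3]$, depending only on $\gamma$, with $g(\rho)\le\gamma\log2$.

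**The label test.** A label lies in $\{0,1,\dots,m\}$. A test is specified by a ranking of $1,\dots,m$. Put

$$\rho_j=\begin{cases}0&\text{if $j$ has rank }1,\\ \rho&\text{if $j$ has rank }2,\dots,b,\\1-\theta&\text{otherwise.}\end{cases}$$

The output of the test has the following law.

| True label | Output $j$ | Output $0$ | Output $\bot$ |
|---|---|---|---|
| $0$ | never | $\theta$ | $1-\theta$ |
| $j\ge1$ | $\theta$ | $\theta\rho_j$ | $1-\theta-\theta\rho_j$ |

When the label is $0$, an output $0$ refutes only the top-ranked rival. Each rival outside the top $b$ loses a likelihood factor of exactly $1-\theta$ per test.

**The instance.** Contexts are pairs $(X,J)\in\{0,1\}^d\times\{0,\dots,m\}$. Let $s=\lceil(m+1)^{1/\gamma}\rceil$. A probe specifies a set $W$ of at most $s$ strings and a ranking for each string in $W$. Its output has two conditionally independent parts:

- $Y_1$ shows each bit of $X$ independently with probability $\theta$.
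- $Y_2$ is the label test on $J$ with the ranking assigned to $X$ if $X\in W$. Otherwise $Y_2=\bot$.

Thus the agent must nearly identify $X$ before it can test $J$. Under the prior, $X$ is uniform and independent of $J$. The label is $0$ with probability $1-\gamma$ and is otherwise uniform on $\{1,\dots,m\}$.

**Lemma 3.4.** This CPOMDP is $\eta$-informative for all $d\ge0$ and $m\ge1$.

**Lemma 3.5.** Let $m\ge\gamma^{-3}$ and $\kappa=\gamma^{-4}\rho^{-b/\gamma}$. Suppose that integers $n_1,n_2\ge0$ with $n=n_1+n_2\le(1-\gamma)K$ satisfy

1. $\theta n_1s\exp(-d(1-\theta)^{n_1}/2)\le\gamma$;
2. either $n_2=0$, or both $\theta n_2\le(1-2\gamma)m$ and $K(1-\theta)^{n_2}\ge\kappa n$.

Then every learner has $\mathrm{BR}\ge(1-5\gamma)n-1/\theta$.

*Proofs.* See Appendix A.

### 3.4 Final Regret Bound

**Theorem 3.6 (Minimax regret).** Let $F=\min\{K,\,N/\eta,\,\Lambda/\lambda\}$. As $\min\{N,\eta K\}\to\infty$, uniformly over $\eta\in(0,1/2]$,

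$$\mathcal R(K,N,\eta)=(1+o(1))\,F.$$

If in addition $N\ge\log(\eta K)$, then C-IDS with $\tau=K$ has regret at most $(1+o(1))F$ on every $\eta$-informative CPOMDP with at most $N$ contexts.

*Proof.* Regret never exceeds $K$. Lemma 3.3 gives $(N+\log N)/\eta$, and Lemma 3.1(a) with $\tau=K$ gives $(\Lambda+9)/\lambda$. This proves the upper bound. If $N\ge L$, then $\Lambda/\lambda\le(N+\log\log N)/\eta$, which proves the claim about C-IDS.

For the lower bound, fix $\gamma$ and take $N$ and $\eta K$ large in terms of $\gamma$. Then $\Lambda$ is large too. Put $\lambda'=-\log(1-\theta)<1$. We have

$$\lambda'-\lambda\le\frac{\theta-\eta}{1-\theta}=\frac{\gamma\eta}{1-\gamma-\eta}\le3\gamma\lambda.$$

Hence $n=\lfloor(1-7\gamma)F\rfloor$ satisfies

$$n\le(1-\gamma)K,\qquad\theta n\le(1-6\gamma)N,\qquad\eta n\le\theta n\le\lambda'n\le(1-4\gamma)\Lambda.$$

The last inequality in condition 2 of Lemma 3.5 therefore follows from

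$$\exp(\Lambda-\log\log N-\lambda'n_2)\ge\kappa\Lambda.\tag{4}$$

*Case 1: $\log\log N\le3\gamma\Lambda$.* Take $d=0$, $m=N-1$, $n_1=0$ and $n_2=n$. Condition 1 is trivial, and $\theta n_2\le(1-2\gamma)m$ for large $N$. The left side of (4) is at least $e^{\gamma\Lambda}$, so (4) holds.

*Case 2: $\log\log N>3\gamma\Lambda$.* Take $d=\lceil\log N\rceil$ and $m=\lceil2\Lambda\rceil$. The number of contexts is

$$2^d(m+1)\le2N^{\log2}(2+\gamma^{-1}\log\log N)\le N.$$

Set

$$n_1=\min\Big\{n,\ \Big\lfloor\frac{\log\log N-\gamma\Lambda}{\lambda'}\Big\rfloor\Big\},\qquad n_2=n-n_1.$$

Then $d(1-\theta)^{n_1}\ge e^{\gamma\Lambda}$, while $\theta n_1s$ is at most polynomial in $\Lambda$. So condition 1 holds. Also $\theta n_2\le\Lambda\le(1-2\gamma)m$. If $n_2>0$, then $\lambda'n_1\ge\log\log N-\gamma\Lambda-1$. The left side of (4) is then at least $e^{3\gamma\Lambda-1}$, so (4) holds.

In both cases, Lemmas 3.4 and 3.5 give $\mathcal R\ge(1-12\gamma)F-2/\eta$. Since $\eta F\ge\min\{\eta K,N,\Lambda/2\}\to\infty$ and $\gamma$ is arbitrary, the theorem follows. ∎

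## 4. Regret Analysis under the Weak Condition

By Lemma 3.3, the full condition excludes trajectory laws with a common support. The weak condition allows them. Indeed, suppose every two contexts have different trajectory laws under some policy. Then $\max_\pi I_p(\pi)/H(p)$ is positive and continuous on the compact set $\{p:\max_cp(c)\le1/2\}$. Such a CPOMDP is weakly $\eta$-informative for some $\eta>0$.

For a belief $p$ with $p(c)<1$, let $p^{-c}$ be $p$ conditioned on $C\ne c$. Define the *capped belief*

$$\tilde p=\begin{cases}\tfrac12\delta_c+\tfrac12p^{-c}&\text{if }1/2<p(c)<1\text{ for some }c,\\p&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** In a weakly $\eta$-informative CPOMDP, let $\pi_k$ maximize $I_{\tilde p_k}$ for $k\le n$, where $p_k$ is the ordinary posterior. Then

$$\mathbb E\operatorname{err}(p_{n+1})\le(\log N)^{1/4}e^{-\eta n/35}.$$

For the lower bound we use two contexts, $0$ and $1$. The probe $z_c$ with rate $\theta$ outputs $c$ with probability $\theta$ if $C=c$, and otherwise outputs $\bot$.

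**Lemma 4.2.** Let context $1$ have prior mass $\epsilon_0\le1/2$, and let $\theta\le1/2$. Suppose a learner uses only declarations and $z_1$ until it sees the output $1$. Then, for every real $t\in[0,K/2]$,

$$\mathrm{BR}\ge\tfrac12\min\{t,\ \epsilon_0Ke^{-2\theta t}\}.$$

In particular, if $\theta=2\eta$, $\epsilon_0=1/3$ and $\eta K\ge1$, then $\mathrm{BR}\ge L/(16\eta)$.

*Proofs.* See Appendix A.

**Theorem 4.3.** For all $N\ge2$ and $\eta\le1/6$, with $\eta K$ above a universal constant,

$$\frac1{32}\min\Big\{K,\frac\Lambda\eta\Big\}\ \le\ \mathcal R^{\rm w}(K,N,\eta)\ \le\ \min\Big\{K,\frac{35\Lambda+12}\eta\Big\}.$$

*Proof.* Explore as in Lemma 4.1 for $n=\lceil35\eta^{-1}\log(\eta K(\log N)^{1/4})\rceil$ episodes, and then play optimally for the most likely context. The regret is at most $n+1/\eta\le(35\Lambda+12)/\eta$.

For the lower bound, first suppose $\log\log N\le L$. Use two contexts and the single probe $z_1$ with $\theta=2\eta$. The only belief constrained by the weak condition is the uniform one. There the output $1$ contributes $\theta f(1/2)=\eta\log2$, so the condition holds. Lemma 4.2 gives regret at least $L/(16\eta)\ge\Lambda/(32\eta)$.

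If $\log\log N>L$, then $N$ is large and $\Lambda\le N$. Theorem 3.6 gives $\mathcal R^{\rm w}\ge\mathcal R\ge\frac14\min\{K,\Lambda/\eta\}$. ∎

## 5. Examples

The learners of Lemmas 3.3 and 4.1 depart from C-IDS. We now show that some departure is necessary. A *temperature rule* applies (3) with a temperature $\tau_k\ge0$ that may depend on the instance, the horizon and the history. Ties may be broken arbitrarily.

**Environment.** Both examples have contexts $0$ and $1$, with prior mass $\epsilon_0$ on context $1$.

- Environment A has $\epsilon_0=1/3$ and the probes $z_0,z_1$, both with rate $\theta=2\eta$.
- Environment B has $\epsilon_0=e^{-L/4}$, the probe $z_1$ with rate $\theta=16\eta/L$, and a noisy probe. The noisy probe outputs $\bot$ with probability $1-6\eta$. Otherwise it outputs $C$, flipped with probability $1/4$.

**Theorem 5.1.** Let $\eta\le1/6$ and $L\ge16$.

(a) Environment A is $\eta$-informative, and its optimal regret is at most $3/\eta$. Every temperature rule has regret at least $L/(16\eta)$.

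(b) Environment B is weakly $\eta$-informative, and its optimal regret is $O(L/\eta)$. Every temperature rule has regret at least $L^2/(256\eta)$.

*Proof.* All probes have the same value. It therefore suffices to show that $z_1$ is strictly the most informative probe whenever the mass $u$ of context $1$ lies in $(0,\epsilon_0]$. An output $\bot$ from $z_1$ only lowers $u$, so Lemma 4.2 then applies. At temperature zero no probe is chosen.

(a) For $u\le1/2$, probing the less likely context gains at least $\theta f(u)\ge\eta h(u)$. So the environment is $\eta$-informative, and Lemma 3.3 bounds its optimal regret.

Probing a context of mass $u$ gains $\phi(u)=h(\theta u)-uh(\theta)$, and $\phi''(u)=-\theta/(u(1-\theta u))$. For $u<1/2$,

$$(1-u)(1-\theta(1-u))-u(1-\theta u)=(1-2u)(1-\theta)>0.$$

Thus $\phi(u)-\phi(1-u)$ is strictly concave on $(0,1/2)$. It vanishes at both endpoints, so it is positive in between. Lemma 4.2 gives the lower bound.

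(b) At the uniform belief, the noisy probe gains $6\eta(\log2-h(1/4))>\eta\log2$. So the weak condition holds, and the learner in the proof of Theorem 4.3 has regret $O(L/\eta)$.

At mass $u\le\epsilon_0$, the noisy probe gains at most

$$u\,D_{\rm KL}(P_1\Vert P_0)=3\eta u\log3<4\eta u,$$

whereas $z_1$ gains at least $\theta f(u)\ge4\eta u$. Apply Lemma 4.2 with $t=L^2/(128\eta)\le K/2$. Since $\epsilon_0Ke^{-2\theta t}=e^{L/2}/\eta\ge t$, the regret is at least $t/2$. ∎

**Result Discussion.** Theorems 3.6 and 5.1(a) locate the boundary for C-IDS. It is asymptotically minimax when $N\ge\log(\eta K)$. For $\eta\le1/6$, it loses an unbounded factor when $N=o(\log(\eta K))$.

Environment A also shows why (1) is an assumption. At a fixed temperature, C-IDS stops probing once $u+\tau h(u)<1$. Along the history of $\bot$ outputs, this happens after a number of probes independent of $K$. That history has positive probability in context $1$, so the regret is linear in $K$.

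## 6. Conclusion and Future Work

Entropy contraction yields regret that is doubly logarithmic in the number of contexts and at most logarithmic in the number of episodes. When contraction is available at every belief, we found the asymptotic minimax regret with its constant. C-IDS at temperature $K$ attains it when $N\ge\log(\eta K)$.

We have not determined the leading constant under the weak condition. The minimax rates for uniform priors, and for problems in which returns are always observed, also remain open. Our upper bounds apply to both of these cases.

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## References

- Burnashev, M. V. (1976). Data transmission over a discrete channel with feedback: Random transmission time. *Problems of Information Transmission*, 12(4).
- Che, Y.-K. and Mierendorff, K. (2019). Optimal dynamic allocation of attention. *American Economic Review*, 109(8).
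- Chen, X., Hu, J., Jin, C., Li, L. and Wang, L. (2022). Understanding domain randomization for sim-to-real transfer. *ICLR*.
- Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3).
- Hao, B. and Lattimore, T. (2022). Regret bounds for information-directed reinforcement learning. *NeurIPS*.
- Kandemir, M. and Çelikok, M. M. (2026). What information buys in active inference. arXiv:2610.19046.
- Li, Y., Parashar, A., Zhou, E. and Fan, C. (2026). Curiosity is knowledge: Self-consistent learning and no-regret optimization with active inference. arXiv:2602.06029.
- Mutti, M. and Tamar, A. (2024). Test-time regret minimization in meta reinforcement learning. *ICML*.
- Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. *Annals of Statistics*, 41(6).
- Naghshvar, M., Javidi, T. and Wigger, M. (2015). Extrinsic Jensen–Shannon divergence: Applications to variable-length coding. *IEEE Transactions on Information Theory*, 61(4).
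- Price, E. and Zhou, Y. (2023). A competitive algorithm for agnostic active learning. *NeurIPS*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via information-directed sampling. *NeurIPS*.
- Shi, C., Dorothy, M. and Fu, J. (2026). C-IDS: Solving contextual POMDP via information-directed objective. arXiv:2602.03939.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 3.1.** Put $H_k=\mathbb EH(p_k)$, so that $H_k-H_{k+1}=\mathbb EI_{p_k}(\pi_k)\ge0$. Comparing $\pi_k$ with the policy in (2) gives $\ell_{p_k}(\pi_k)\le H(p_k)+\tau I_{p_k}(\pi_k)$. Charge $1$ for each of the first $n$ episodes and telescope the rest. For $n<K$ this gives

$$\mathrm{BR}\le n+\sum_{k=n+1}^KH_k+\tau H_{n+1}.\tag{5}$$

In each part, take $n$ to be the ceiling in the statement. If $n\ge K$, there is nothing to prove.

(a) Comparing $\pi_k$ with a most informative policy gives $I_{p_k}(\pi_k)\ge\eta H(p_k)-1/\tau$. Hence $H_{k+1}\le(1-\eta)H_k+1/\tau$, and

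$$H_{n+1}\le e^{-\lambda n}\log N+\frac1{\eta\tau}\le\frac2{\eta\tau}.$$

The right side of (5) is at most $n+(K+\tau)H_{n+1}$.

(b) Here $H_k\le(1-\eta)^{k-1}\log N$. The right side of (5) is at most $n+(1/\eta+\tau)e^{-\lambda n}\log N\le n+1/\eta$. ∎

**Proof of Lemma 3.2.** Let the context $X$ be uniform on $\{0,1\}^d$. Every action is a declaration, after which each bit is shown independently with probability $\eta$.

For any law of $X$ and any set $S$ of coordinates, $H(X_S)\ge\sum_{i\in S}H(X_i\mid X_{<i})$. Averaging over the set of shown bits gives the standard erasure inequality

$$I(X;\text{shown bits})\ge\eta H(X).\tag{6}$$

Thus (1) holds for every learner.

The number $U$ of bits not shown before episode $k$ is binomial with parameters $d$ and $(1-\eta)^{k-1}$. The declaration is correct with probability at most

$$\mathbb E2^{-U}=\big(1-\tfrac12(1-\eta)^{k-1}\big)^d\le\exp\big(-d(1-\eta)^{k-1}/2\big).\tag{7}$$

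This is at most $d^{-1/2}$ whenever $k-1\le\lambda^{-1}\log(d/\log d)$. ∎

**Proof of Lemma 3.3.** For a deterministic policy $\pi$, let $z(\pi,c')=P_{c'}\{y:P_c(y)=0\}$. Fix a distribution $q$ on the contexts other than $c$, and put $p=(1-u)\delta_c+uq$.

As $u\to0$, we have $D_{\rm KL}(P_c\Vert P_p)\le-\log(1-u)=O(u)$. For each $c'$ with $q(c')>0$, we have $D_{\rm KL}(P_{c'}\Vert P_p)=z(\pi,c')\log(1/u)+O(1)$. Therefore

$$I_p(\pi)=f(u)\sum_{c'}q(c')z(\pi,c')+O(u),\qquad H(p)\ge f(u).$$

There are finitely many deterministic policies, so one of them has $\sum_{c'}q(c')z(\pi,c')\ge\eta$. This holds for every $q$, and von Neumann's minimax theorem supplies the mixture $\pi_c$.

The learner repeatedly picks a surviving context $c$ uniformly, runs $\pi_c$, and removes $c$ if the trajectory is impossible under it. The true context is never removed. With $i$ survivors, a removal has probability at least $\eta(i-1)/i$. Once one context remains, the learner has no further regret. Its total regret is at most

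$$\sum_{i=2}^N\frac{i}{\eta(i-1)}\le\frac{N+\log N}\eta.\qquad∎$$

**Proof of Lemma 3.4.** First consider the label test alone, at a belief $q=(q_0,\dots,q_m)$. Rank $1,\dots,m$ by decreasing mass, and put $v=q_0+\sum_{j\ge1}q_j\rho_j\le1$.

An output $j\ge1$ contributes $\theta f(q_j)$ to the information. The output $0$ contributes $\theta[f(v)-\sum_{j\ge1}q_jf(\rho_j)]$. Since $f'\ge-1$ on $(0,1]$, we have $f(v)\ge f(q_0)-\sum_{j\ge1}q_j\rho_j$. Discarding the contribution of $\bot$, the information is at least

$$\theta\Big[H(q)-\sum_{j\ge1}q_j\,g(\rho_j)\Big].$$

If $j$ has rank $r$, then $q_j\le1/r$. The choices of $\rho$ and $b$ give $g(\rho_j)\le\gamma\log r\le\gamma\log(1/q_j)$. Thus the test gains at least $\theta(1-\gamma)H(q)=\eta H(q)$.

Now take any belief on $(X,J)$. Let $W$ consist of the $s$ most likely strings, or all strings if there are fewer. For each $x\in W$, rank the labels by their conditional mass given $X=x$. Every string outside $W$ has mass at most $1/s$, so

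$$\mathbb P(X\notin W)\le\frac{H(X)}{\log s}\le\frac{\gamma H(X)}{\log(m+1)}.$$

By the chain rule, and (6) with $\theta$ in place of $\eta$,

$$\begin{aligned}I(X,J;Y_1,Y_2)&\ge I(X;Y_1)+I(J;Y_2\mid X)\\&\ge\theta H(X)+\eta\big[H(J\mid X)-\mathbb P(X\notin W)\log(m+1)\big]\\&\ge(\theta-\gamma\eta)H(X)+\eta H(J\mid X)\ \ge\ \eta H(X,J).\qquad∎\end{aligned}$$

**Proof of Lemma 3.5.** By conditioning on its internal randomness, we may assume that the learner is deterministic. Let $\mathbb P_j$ be the joint law of $X$ and the history given $J=j$.

Call an episode a *hit* if it uses a probe with $X\in W$ or declares a context with string $X$. Define three counts:

- $Q_1$ is the number of hits in the first $n_1$ episodes.
- $Q$ is the number of hitting probes in all $K$ episodes.
- $D$ is the number of episodes that do not declare $(X,0)$.

The regret is $D$ when $J=0$, and at least $K-D$ otherwise. Early episodes that are not hits and hitting probes form disjoint sets, and both are counted by $D$. Hence

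$$D\ge n_1-Q_1+Q.\tag{8}$$

*Step 1: early hits are rare.* Consider a muted process in which $Y_2$ is always $\bot$. There the string is conditionally uniform over those that agree with the bits shown. As in (7), each of the first $n_1$ episodes is a hit with probability at most $s\exp(-d(1-\theta)^{n_1}/2)$. By condition 1, the muted expectation of $Q_1$ is at most $\gamma/\theta$.

Under $\mathbb P_0$, an output $Y_2\ne\bot$ occurs only at a hitting probe, and then with probability $\theta$. We can therefore couple the two processes so that they agree for $n_1$ episodes except with probability $\theta\cdot\gamma/\theta=\gamma$. With Markov's inequality, this gives

$$\mathbb P_0(Q_1>1/\theta)\le2\gamma.\tag{9}$$

If $n_2=0$, the lemma follows from (8) and (9). Assume from now on that $n_2>0$.

*Step 2: a learner that keeps testing.* Let $\mathcal E=\{Q\le n_2,\ D\le n\}$, and suppose $\mathbb P_0(\mathcal E)\le2\gamma$. Outside $\mathcal E$, the inequality $Q_1\le1/\theta$ and (8) imply $D\ge n-1/\theta$. Hence

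$$\mathrm{BR}\ge(1-\gamma)(1-4\gamma)\max\{n-1/\theta,0\}\ge(1-5\gamma)n-1/\theta.$$

*Step 3: a learner that stops early.* Suppose instead that $\mathbb P_0(\mathcal E)>2\gamma$. Let $Z$ count the outputs $Y_2=0$.

Under $\mathbb P_0$, the hitting probes read successive independent coins of bias $\theta$. On $\mathcal E$, the count $Z$ is at most the number of successes among the first $n_2$ coins. That number has mean at most $(1-2\gamma)m$ and variance at most $m$. By Chebyshev's inequality, it exceeds $(1-\gamma)m$ with probability at most $1/(\gamma^2m)\le\gamma$. Thus $\mathcal E'=\mathcal E\cap\{Z\le(1-\gamma)m\}$ has $\mathbb P_0(\mathcal E')\ge\gamma$.

Fix an outcome $\omega\in\mathcal E'$ with $\mathbb P_0(\omega)>0$. The ratio $\mathbb P_j(\omega)/\mathbb P_0(\omega)$ has one factor for each hitting probe. An output $\bot$ gives the factor

$$\frac{1-\theta-\theta\rho_j}{1-\theta}\ge1-\theta,$$

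and an output $0$ gives the factor $\rho_j$.

Each output $0$ assigns the factor $0$ to one label and the factor $\rho$ to fewer than $b$ labels. So at least $\gamma m$ labels never receive a zero factor. These labels receive at most $bm$ factors $\rho$ in total, and hence at most $b/\gamma$ on average. Jensen's inequality gives

$$\frac1m\sum_{j=1}^m\frac{\mathbb P_j(\omega)}{\mathbb P_0(\omega)}\ge\gamma\rho^{b/\gamma}(1-\theta)^{n_2}.$$

On $\mathcal E'$, the regret under any nonzero label is at least $K-n\ge\gamma K$. By condition 2,

$$\mathrm{BR}\ge\gamma K\cdot\frac\gamma m\sum_{j=1}^m\mathbb P_j(\mathcal E')\ge\gamma^4\rho^{b/\gamma}K(1-\theta)^{n_2}\ge n.\qquad∎$$

**Proof of Lemma 4.1.** Define

$$G_c(p)=(1-p(c))\big(\log4+H(p^{-c})\big),\qquad G=\min\{H,\ \min_cG_c\},\qquad\Psi=(G\cdot\operatorname{err})^{1/4},$$

with $G_c(\delta_c)=0$.

For $u=1-p(c)$, we have $H(p)=h(u)+uH(p^{-c})$. Also $h(u)\ge u\log4$ for $u\le1/2$, and the inequality reverses for $u\ge1/2$. Thus $G=G_c$ if $p(c)>1/2$, and $G=H$ if no such $c$ exists.

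Since $\operatorname{err}\le G\le\log N$, we have $\operatorname{err}\le\Psi\le(\log N)^{1/4}$. It therefore suffices to prove that one episode, taking $p$ to $p'$, gives $\mathbb E\Psi(p')\le e^{-\eta/35}\Psi(p)$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\Psi(p')\le\Big(\mathbb E\sqrt{\operatorname{err}(p')}\Big)^{1/2}\big(\mathbb EG(p')\big)^{1/4}.\tag{10}$$

Suppose first that $\max_cp(c)\le1/2$. Then $\mathbb EG(p')\le\mathbb EH(p')\le(1-\eta)G(p)$. Concavity gives $\mathbb E\sqrt{\operatorname{err}(p')}\le\sqrt{\operatorname{err}(p)}$, and the claim follows. The claim is trivial at a point mass.

In the remaining case, $p(c)=1-u$ with $0<u<1/2$. Put $q=p^{-c}$ and, for the chosen policy $\pi$, define

$$\Delta=\tfrac12D_{\rm KL}(P_c\Vert P_{\tilde p})+\tfrac12D_{\rm KL}(P_q\Vert P_{\tilde p}),\qquad w=\frac{I_q(\pi)}{\log4+H(q)}.$$

The chain rule gives $I_{\tilde p}(\pi)=\Delta+I_q(\pi)/2$ and $H(\tilde p)=(\log4+H(q))/2$. The weak condition at $\tilde p$ therefore implies

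$$\Delta/\log2+w\ge\eta.\tag{11}$$

For the second factor in (10),

$$\mathbb EG(p')\le\mathbb EG_c(p')=u\big(\log4+H(q)-I_q(\pi)\big)=(1-w)G(p).$$

For the first factor, Bayes' rule gives

$$\mathbb E\sqrt{\operatorname{err}(p')}\le\mathbb E\sqrt{1-p'(c)}=\sqrt u\sum_y\sqrt{P_pP_q}\le\sqrt u\sum_y\sqrt{P_{\tilde p}P_q}.$$

The last step uses concavity, since $P_{\tilde p}$ lies on the segment from $P_p$ to $P_q$. Next, $P_q\le2P_{\tilde p}$ and $D_{\rm KL}\le\chi^2$ give

$$1-\sum_y\sqrt{P_{\tilde p}P_q}=\frac12\sum_y\frac{(P_q-P_{\tilde p})^2}{(\sqrt{P_q}+\sqrt{P_{\tilde p}})^2}\ge\frac{\chi^2(P_q\Vert P_{\tilde p})}{12}\ge\frac\Delta{12}.$$

Here we also used $\chi^2(P_q\Vert P_{\tilde p})=\chi^2(P_c\Vert P_{\tilde p})$.

Substituting both bounds into (10) yields $\mathbb E\Psi(p')\le e^{-\Delta/24-w/4}\Psi(p)$. By (11) and $(\log2)/24>1/35$, this proves the claim. ∎

**Proof of Lemma 4.2.** Condition on the learner's randomness. Let $n$ count the episodes that do not declare $0$ along the history in which every probe outputs $\bot$.

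In context $0$ this history is certain, and the regret is $n$. In context $1$ it has probability at least $(1-\theta)^n\ge e^{-2\theta n}$, and the regret along it is at least $K-n$. If $n\ge t$, context $0$ contributes at least $t/2$. Otherwise context $1$ contributes at least $\epsilon_0e^{-2\theta t}K/2$.

For the last assertion, take $t=L/(8\eta)\le K/2$. Then $\epsilon_0Ke^{-2\theta t}=e^{L/2}/(3\eta)\ge t$. ∎
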